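\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\s}{\bm{\varSigma}}
\newcommand{\Th}{\bm{\varTheta}}
\newcommand{\hTh}{\hat{\bm{\varTheta}}}
\newcommand{\Ga}{\bm{\varGamma}}
\newcommand{\La}{\bm{\varLambda}}
\newcommand{\XI}{\bm{\varXi}}
\newcommand{\PI}{\bm{\varPi}}
\newcommand{\sss}{\bm{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eop}{\hfill\rule{5pt}{10pt}}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\title{Minimax estimation of the normalized covariance matrix and the cost of
contribution rates that sum to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena (2011) improved on the sample contribution rates, regarded as the
eigenvalues of an estimator of $\s/\tr\s$ under the entropy loss. We determine how
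far the maximum risk can be reduced in this problem, for a matrix elliptically
contoured distribution of dimension $p\geq2$ with $n\geq\max(p,3)$ degrees of
freedom. The minimax risk is found exactly, and it is attained by multiplying the
sample rates by explicit constants. If the estimated rates must sum to one, the
minimax risk is strictly larger. We find it exactly for $n-2\geq p^2/12+5p$, show
that the same formula fails for $n-2\leq p^2/12-5p$, and determine it within
$O(p^2/n^2)$ in all cases. As $p\to\infty$, Sheena's first estimator achieves
asymptotically all of the possible reduction of the maximum risk, whereas the best
rates that sum to one achieve half of it when $\sqrt n\ll p\ll n$.
\end{abstract}
\noindent
MSC(2020) {\it Subject Classification}: Primary 62H12; Secondary 62C20, 62H25

\section{Introduction}
Let $\s$ be a $p\times p$ covariance matrix, and put
$$
\Th=\s/\tr\s .
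$$
The eigenvalues $\tau_1\geq\cdots\geq\tau_p$ of $\Th$ are the population
contribution rates, the shares of the total variance carried by the principal
components. Suppose that a scatter matrix $\sss$ with $n$ degrees of freedom has
the spectral decomposition $\bm H\diag(l_1,\ldots,l_p)\bm H'$, where
$l_1>\cdots>l_p>0$. The classical estimates of the $\tau_i$ are
$d_i=l_i/\sum_jl_j$.

Sheena (2011) proposed the weighted rates $\beta_id_i$, and evaluated them through
the estimator
\begin{equation}
\label{weighted}
\hTh_{\beta}=\bm H\diag(\beta_1d_1,\ldots,\beta_pd_p)\bm H'
\end{equation}
under the entropy loss
\begin{equation}
\label{loss}
L(\hTh,\Th)=\tr(\hTh\Th^{-1})-\log|\hTh\Th^{-1}|-p .
\end{equation}
Theorem 2 of that paper gives conditions on the weights under which
\eqref{weighted} dominates the classical estimator $\hTh^0=\sss/\tr\sss$. Two
questions remain.
\begin{enumerate}
\item How much can be gained by an arbitrary estimator, whether or not it has the
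form \eqref{weighted}?
\item The weighted rates do not in general sum to one, although a rule that cuts
off the cumulative percentage reads them as shares of a whole. How much of the gain
survives if the sum is required to be one?
\end{enumerate}

For $\s$ itself, the minimax risk is known. James and Stein (1961) found the best
estimator equivariant under the triangular group, which is minimax by the theorem
of Kiefer (1957). Takemura (1984) and Dey and Srinivasan (1985) gave orthogonally
equivariant minimax estimators. Least favorable sequences of priors are given by
Tsukuma and Kubokawa (2015) and Maruyama and Strawderman (2018), and Takemura and
Sheena (2005) studied the risk when the population eigenvalues are infinitely
dispersed. Gerard and Hoff (2015) extended the equivariant theory to covariance
factors normalized by their determinants. For optimality in a different,
large-dimensional sense, see Ledoit and Wolf (2018).

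These minimax results rest on invariance under a triangular group, which
normalization by the trace destroys. Even $\hTh^0$ has a nonconstant risk. We are
not aware of an earlier determination of the minimax risk for $\Th$, with or
without the restriction on the sum.

This paper answers both questions in terms of the maximum risk under \eqref{loss},
for $p\geq2$ and $n\geq\max(p,3)$. In Section 2 we first obtain the exact minimax
risk. It is attained by exactly one estimator \eqref{weighted} with constant
weights, and Sheena's conditions exclude that one. We then treat estimators with
unit trace, for which there is a transition at $n=p^2/12+O(p)$. Above it, priors
concentrated near matrices of rank one give the exact minimax risk. Below it, priors
concentrated near matrices of rank $[p/2]$ give a larger bound. In Section 3 we
compare the bounds with the risks of Sheena's estimators. Two lemmas are proved in
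the Appendix.

\section{Main Result}
\subsection{Framework}
Throughout the paper $n\geq p\geq2$ and $n\geq3$. As in Sheena (2011), we observe
$\sss=\bm Z'\bm Z$, where the $n\times p$ matrix $\bm Z$ has the density
\begin{equation}
\label{model}
f(\tr\bm Z'\bm Z\s^{-1})|\s|^{-n/2}.
\end{equation}
The function $f$ is arbitrary but fixed, and $\s$ ranges over all positive definite
matrices. An estimator is any measurable function of $\sss$ with positive definite
values; it may depend on $f$. We write
$$
R(\hTh,\s)=E[L(\hTh,\Th)],\qquad \bar R(\hTh)=\sup_{\s}R(\hTh,\s).
$$
The direction of $\bm Z\s^{-1/2}$ is uniformly distributed. Hence the distribution
of $\sss/\tr\sss$ depends only on $\Th$ and not on $f$ (Sheena (2011), Theorem 1).
For a function of $\sss/\tr\sss$ we may therefore assume that $\sss\sim W_p(n,\Th)$.

We use the notation
\begin{gather*}
m=n-2,\qquad k=[p/2],\qquad h(x)=x-1-\log x,\qquad \zeta_j=E\log\chi^2_j,\\
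c_i=n+p+1-2i,\qquad a_1=c_1-2,\qquad a_i=c_i\quad(2\leq i\leq p),
\end{gather*}
and $x_+=\max(x,0)$. Thus $a_1=a_2\geq\cdots\geq a_p\geq1$ and $\sum_ia_i=np-2$.
The results are expressed by the four numbers
\begin{align}
M&=\sum_{i=1}^p\Bigl(\log\frac{a_i}{m}+\zeta_n-\zeta_{n-i+1}\Bigr),
&D&=\sum_{i=1}^ph\Bigl(\frac{a_i}{m}\Bigr),\label{MD}\\
\kappa&=h\Bigl(1+\frac{p-1}{m}\Bigr),
&\Delta&=\sum_{i=1}^kh\Bigl(1+\frac{p+1-2i}{m}\Bigr).\notag
\end{align}
Note that $\kappa=h(a_1/m)$, and that $\kappa+\Delta$ is the sum of $h(a_i/m)$ over
the indices with $a_i>m$. We have $h(x)\geq(x-1)^2/\{2\max(1,x)\}$ for $x>0$, and
$h(x)\leq(x-1)^2/2$ for $x\geq1$. Since
$$
\sum_{i=1}^p(a_i-m)^2=2\sum_{i=1}^k(p+1-2i)^2=\frac{p(p^2-1)}{3},
$$
it follows that
\begin{equation}
\label{sizes}
D\geq\frac{p(p^2-1)}{6ma_1},\qquad
\frac{p(p^2-1)}{12ma_1}\leq\Delta\leq\frac{p^3}{12m^2},\qquad
\kappa\leq\frac{(p-1)^2}{2m^2}.
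\end{equation}

We also use Gaussian integration by parts in the following form. If $\bm X$ is a
Wishart matrix with $\nu$ degrees of freedom and scale matrix $\bm\varPsi$, then
\begin{equation}
\label{parts}
E[g(\bm X)\bm X]=\nu\bm\varPsi E[g(\bm X)]+2\bm\varPsi E[\nabla g(\bm X)\bm X],
\end{equation}
where $\nabla g$ is the symmetric matrix with $dg=\tr(\nabla g\,d\bm X)$. It is
applied to two functions. One is smooth and bounded with bounded gradient. The other
is a smooth homogeneous function of degree $-2$ of $\bm Z\in R^{np}\setminus\{0\}$,
for which no term arises at the origin because $np\geq6$.

\subsection{Risk of the Weighted Estimators}
Let $\sss\sim W_p(n,\Th)$, and put
$$
t=\tr\sss,\qquad u=1-\sum_{i=1}^pd_i^2,\qquad z=1-mE(t^{-1}),\qquad
\theta=\frac12+\frac1{n-1}\leq1 .
$$
We allow the weights in \eqref{weighted} to be polynomials in $d_1,\ldots,d_p$ that
are positive on the closed simplex. The Stein--Haff identity (Dey and Srinivasan
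(1985); Sheena (2011), proof of Theorem 2) gives
$E\tr(\hTh_\beta\Th^{-1})=E[G(\beta)/t]$, where
\begin{equation}
\label{G}
G(\beta)=\sum_i(c_i-2d_i)\beta_i
+2\sum_{i<j}(\beta_i-\beta_j)\frac{d_j}{d_i-d_j}
+2\sum_il_i\frac{\partial\beta_i}{\partial l_i}.
\end{equation}
Indeed, the joint density of the eigenvalues and $\bm H$ is proportional to
$$
\prod_il_i^{(n-p-1)/2}\prod_{i<j}(l_i-l_j)
\exp\Bigl\{-\frac12\sum_il_i(\bm H'\Th^{-1}\bm H)_{ii}\Bigr\},
$$
and one integrates $\beta_id_i(\bm H'\Th^{-1}\bm H)_{ii}$ by parts in $l_i$. There
are no boundary terms, because the density vanishes at ties and $d_p$ contains the
factor $l_p$. Since $E\log|\sss\Th^{-1}|=\sum_i\zeta_{n-i+1}$, we obtain
\begin{equation}
\label{risk}
R(\hTh_\beta,\s)-M=E\Bigl[\frac{G(\beta)}{t}-p-\sum_i\log\frac{a_i\beta_i}{m}\Bigr]
+p(E\log t-\zeta_n).
\end{equation}

The trace $t$ is a convex combination of independent $\chi^2_n$ variables with
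coefficients $\tau_i$. As $\tau_1\to1$, $E(t^{-1})$ approaches its supremum but
$E\log t$ approaches its infimum, so these two terms of \eqref{risk} compete. Part
(ii) of the next lemma decides between them. For related extremal properties of
weighted sums of gamma variables, see Bock et al.\ (1987).

\begin{Lem}
\label{trace}
For every positive definite $\Th$ with unit trace,
\begin{align*}
&{\rm(i)}\ \ 0\leq z\leq2/n, &&{\rm(ii)}\ \ E\log t-\zeta_n\leq\theta z,\\
&{\rm(iii)}\ \ E(u)\leq(n-1)z/2, &&{\rm(iv)}\ \ (n-4)E(u/t)\leq E(u).
\end{align*}
\end{Lem}

If $\beta_1\leq\cdots\leq\beta_p$, then $\sum_id_i\beta_i\geq\beta_1$, and the first
two sums in \eqref{G} add up to at most $\sum_ia_i\beta_i$. For constant
nondecreasing weights, \eqref{risk} and Lemma \ref{trace} (ii) therefore give
\begin{equation}
\label{constant}
R(\hTh_\beta,\s)\leq M+\sum_ih(y_i)-z\Bigl(\sum_iy_i-p\theta\Bigr),
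\qquad y_i=\frac{a_i\beta_i}{m}.
\end{equation}

\subsection{A Limiting Problem}
Near the matrices of rank $j$, the trace of $\s$ is close to the trace of a
$j\times j$ block, and part of the triangular invariance is recovered. All our lower
bounds come from this observation.

Fix $1\leq j<p$ and put $\bm P=\diag(\bm I_j,\bm 0)$. Let $\mathcal T_j$ be the
group of $p\times p$ lower triangular matrices with positive diagonal whose upper
left $j\times j$ block is a multiple of $\bm I_j$. For $\bm A\in\mathcal T_j$, write
$\bar{\bm A}=\bm A/(\bm A)_{11}$.

Let $\Ga$ be a random positive definite $j\times j$ matrix, and put
$\sigma=\tr\Ga$. Given $\Ga$, let $\sss_0$ be an observation from the model with
parameter $\s_0=\diag(\Ga,\bm I_{p-j})$. Denote its upper left $j\times j$ block by
$\bm W$, and put $w=\tr\bm W$ and $\bm Y=\bm W/w$. There is a unique
$\bm U\in\mathcal T_j$ such that $\sss_0=\bm U\diag(\bm Y,\bm I_{p-j})\bm U'$.
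Define
$$
\XI=\sigma^{-1}\bar{\bm U}^{-1}\s_0(\bar{\bm U}^{-1})' .
$$
Then $\tr(\bm P\XI)=1$.

\begin{Lem}
\label{limit}
Every estimator $\hTh$ satisfies
$$
\bar R(\hTh)\geq E\Bigl[\inf_{\bm B}E\{L(\bm B,\XI)\mid\bm Y\}\Bigr],
$$
where $\bm B$ ranges over the positive definite matrices. If $\tr\hTh\equiv1$, the
infimum may be restricted to $\tr(\bm P\bm B)=1$.
\end{Lem}

The pair $(\XI,\bm Y)$ is unchanged when $\sss_0$ is multiplied by a positive
scalar, so we may evaluate this bound in the Wishart case. The partitioned Bartlett
decomposition (Muirhead (1982), Section 3.2) then gives
$$
\bm U=\begin{pmatrix}\sqrt w\,\bm I_j&\bm 0\\ \bm N\bm Y^{-1/2}&\bm T\end{pmatrix}.
$$
Here $\bm N$ has independent standard normal entries, $\bm T$ is the lower Cholesky
factor of a $W_{p-j}(n-j,\bm I)$ matrix, and $\bm N$, $\bm T$, $(\Ga,\bm W)$ are
independent. We have $\XI^{-1}=(\sigma/w)\bm U'\s_0^{-1}\bm U$ and
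$E(\bm T'\bm T)=\diag(c_{j+1},\ldots,c_p)$. Hence
\begin{align}
E[\XI^{-1}\mid\Ga,\bm W]
&=\sigma\diag\Bigl(\Ga^{-1}+(p-j)\bm W^{-1},\frac{c_{j+1}}w,\ldots,\frac{c_p}w\Bigr),
\label{mean}\\
E[\log|\XI^{-1}|\mid\Ga,\bm W]
&=p\log\sigma-\log|\Ga|-(p-j)\log w+\sum_{i>j}\zeta_{n-i+1}.
\label{logdet}
\end{align}

\subsection{Minimax Estimator}
Let $\hTh^*$ be the estimator \eqref{weighted} with the weights $\beta_i^*=m/a_i$,
that is,
\begin{equation}
\label{star}
\beta_1^*=\frac{n-2}{n+p-3},\qquad
\beta_i^*=\frac{n-2}{n+p+1-2i}\quad(2\leq i\leq p).
\end{equation}

\begin{Thm}
\label{minimax}
Let $n\geq p\geq2$ and $n\geq3$ in the model \eqref{model}, and let $M$ and $D$ be
given by \eqref{MD}.\\
(i) Every estimator satisfies $\bar R(\hTh)\geq M$, and $\bar R(\hTh^*)=M$.\\
(ii) For any positive constant weights,
\begin{equation}
\label{excess}
\bar R(\hTh_\beta)\geq M+\sum_{i=1}^ph(\beta_i/\beta_i^*).
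\end{equation}
Equality holds if $\beta_1\leq\cdots\leq\beta_p$ and
$\sum_i\beta_i/\beta_i^*\geq p\theta$. In particular, $\bar R(\hTh^0)=M+D$.\\
(iii) If $p\geq6$, then $R(\hTh^*,\s)<R(\hTh^0,\s)$ for all $\s$.
\end{Thm}
{\it Proof} \ (i) Take $j=1$ and $\Ga=1$. Then $\bm Y=1$ and $w\sim\chi^2_n$. By
\eqref{mean}, $\bm Q=E(\XI^{-1})=\diag(a_1,\ldots,a_p)/m$. By \eqref{logdet},
$\log|\bm Q|-E\log|\XI^{-1}|=M$. Therefore
\begin{equation}
\label{rankone}
E[L(\bm B,\XI)]=M+L(\bm B,\bm Q^{-1})\geq M+\sum_ih\bigl(a_i(\bm B)_{ii}/m\bigr),
\end{equation}
where the last step is Hadamard's inequality. Lemma \ref{limit} now gives
$\bar R(\hTh)\geq M$. On the other hand, \eqref{constant} with $y_i=1$ gives
$R(\hTh^*,\s)\leq M-p(1-\theta)z\leq M$.

(ii) We use the dispersed limit of Takemura and Sheena (2005). Take
$\s=\La=\diag(1,\eta,\ldots,\eta^{p-1})$, and write
$\sss=\La^{1/2}\bm U\bm U'\La^{1/2}$ with the Bartlett factor $\bm U$ of part (i).
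Let $\La^{1/2}\bm U=\bm H\diag(l_i^{1/2})\bm O'$ be the singular value
decomposition. Then
$$
L(\hTh_\beta,\Th)
=L\Bigl(\frac{\tr\La}{\tr\sss}\,\bm U\bm O\diag(\beta_i)\bm O'\bm U',\ \bm I_p\Bigr).
$$
The columns of $\bm O$ are the ordered eigenvectors of $\bm U'\La\bm U$. As
$\eta\to0$, the $r$th exterior power of this matrix, divided by $\eta^{r(r-1)/2}$,
tends to a matrix of rank one. Its range is spanned by the exterior product of the
first $r$ rows of $\bm U$, and these rows span the first $r$ coordinate directions.
As this holds for every $r$, the columns of $\bm O$ tend to the coordinate vectors
up to sign. Also $\tr\sss/\tr\La\to w$. Hence the loss tends to
$L(\diag(\beta_i),\XI)$, and \eqref{excess} follows from Fatou's lemma and
\eqref{rankone}. The case of equality follows from \eqref{constant}. It covers
$\hTh^0$, since $\sum_ia_i/m>p$.

(iii) We have $G=np-2$ for $\hTh^0$ and $G\leq pm$ for $\hTh^*$. Since
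$E(t^{-1})\geq1/n$, \eqref{risk} gives
$$
R(\hTh^0,\s)-R(\hTh^*,\s)\geq\frac{2(p-1)}n-\sum_i\log\frac{a_i}m
=D-\frac{4(p-1)}{mn}.
$$
By \eqref{sizes} this is positive if $p(p+1)>24a_1/n$. That holds for $p\geq6$,
because $a_1/n\leq2-3/p$. \eop
\\

By \eqref{excess}, the constants \eqref{star} are the only minimax constant weights.
One of the conditions in Theorem 2 of Sheena (2011) is $\sum_i\beta_i^{-1}\leq p$,
whereas $\sum_i(\beta_i^*)^{-1}=(np-2)/(n-2)>p$. Thus no estimator covered by that
theorem is minimax.

\subsection{Estimators with Unit Trace}
Let
$$
M_1=\inf\{\bar R(\hTh):\tr\hTh\equiv1\}
$$
be the minimax risk when the estimated rates must sum to one.

A trace that is too large can be corrected at no cost, by a projection in the sense
of Bregman (1967). Let $\bm B$ be positive definite with $\tr\bm B\geq1$. The trace
of the positive definite solution $\PI$ of $\PI+\mu\PI^2=\bm B$ decreases
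continuously from $\tr\bm B$ to $0$ as $\mu$ runs over $[0,\infty)$. Let
$\PI(\bm B)$ be the solution with unit trace. The Cauchy--Schwarz inequality gives
$\tr(\PI^2\Th^{-1})\geq(\tr\PI)^2/\tr\Th=1$, and so
\begin{equation}
\label{projection}
L(\bm B,\Th)-L(\PI(\bm B),\Th)
=\mu\tr(\PI^2\Th^{-1})-\log|\bm I_p+\mu\PI|\geq\mu-\mu\tr\PI=0 .
\end{equation}

The difficulty is to raise a trace that is too small. Put
$\gamma_i=(1-\beta_i^*)_+$, a nonincreasing sequence, and define the weights
\begin{equation}
\label{b}
b_i=\beta_i^*+u\gamma_i+\gamma_1d_i,\qquad1\leq i\leq p .
\end{equation}
When one sample rate is close to one, the correction falls mainly on that rate. When
all rates are small, it is spread over the upper half of them. Since
$$
\sum_ib_id_i=\sum_i(\beta_i^*+u\gamma_i)d_i+(1-u)\gamma_1
\geq\sum_i(\beta_i^*+\gamma_i)d_i\geq1,
$$
the estimator $\hTh^{**}=\PI(\hTh_b)$ is well defined and has unit trace.

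\begin{Thm}
\label{unit}
Let $n\geq p\geq2$ and $m=n-2\geq1$ in the model \eqref{model}.\\
(i) We have
\begin{equation}
\label{twosided}
\max\Bigl\{\kappa,\ \Delta-\frac pm-\frac{p^2}{m^2}\Bigr\}
\leq M_1-M\leq\kappa+\Bigl(\Delta-\frac pm+\frac{5p^2}{m^2}\Bigr)_+ .
\end{equation}
If $m\geq10$, the upper bound also holds for $\bar R(\hTh^{**})-M$.\\
(ii) If $m\geq p^2/12+5p$, then $M_1=\bar R(\hTh^{**})=M+\kappa$.\\
(iii) If $m\leq p^2/12-5p$, then $M_1>M+\kappa$.
\end{Thm}
{\it Proof} \ {\it The lower bound in (i).} For $j=1$ the restriction in Lemma
\ref{limit} is $(\bm B)_{11}=1$. Hence \eqref{rankone} gives $M_1\geq M+\kappa$.

Next take $j=k$. We construct $\Ga$ by a form of the classical relation between the
Wishart and matrix beta distributions (Muirhead (1982), Section 3.3). Let
$$
\bm W\sim W_k(p-k,\bm I_k),\qquad \bm X\mid\bm W\sim W_k(n-p+k,\bm W^{-1}),\qquad
\Ga=(\bm I_k+\bm X)^{-1}.
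$$
Both degrees of freedom are at least $k$, and the joint density is proportional to
$$
|\bm W|^{(n-k-1)/2}|\bm X|^{(n-p-1)/2}\exp\{-\tfrac12\tr\bm W(\bm I_k+\bm X)\}.
$$
Thus $\bm W\mid\Ga\sim W_k(n,\Ga)$, as Section 2.3 requires. In particular,
\begin{equation}
\label{sigma}
E(\sigma)=\frac{E(w)}n=\frac{k(p-k)}n=\sum_{i\leq k}\Bigl(\frac{c_i}n-1\Bigr).
\end{equation}

Put $\bar\sigma=E[\sigma\mid\bm W]$ and $\bm J=E[\Ga-\Ga^2\mid\bm W]$. As a function
of $\bm X$, $\sigma$ has gradient $-\Ga^2$, and $\Ga^2\bm X=\Ga-\Ga^2$. So
\eqref{parts} gives
$$
E[\sigma\bm X\mid\bm W]=\bm W^{-1}\{(n-p+k)\bar\sigma\bm I_k-2\bm J\}.
$$
Let $\bm Q_0=E[\XI^{-1}\mid\bm W]-\bar\sigma\bm P$. By \eqref{mean} it is block
diagonal with first block $E[\sigma\bm X\mid\bm W]+(p-k)\bar\sigma\bm W^{-1}$. Hence
it is positive definite, and
$$
\bm Q_0=\diag\Bigl(\bm W^{-1}(n\bar\sigma\bm I_k-2\bm J),\
\frac{\bar\sigma c_{k+1}}w,\ldots,\frac{\bar\sigma c_p}w\Bigr).
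$$
The matrix $\bm J$ is nonnegative definite with $\tr\bm J\leq\bar\sigma$, so
$|\bm I_k-2\bm J/(n\bar\sigma)|\geq1-2/n=m/n$. For every positive definite $\bm B$
with $\tr(\bm P\bm B)=1$, we get
\begin{align*}
E[L(\bm B,\XI)\mid\bm W]
&=\bar\sigma+L(\bm B,\bm Q_0^{-1})+\log|\bm Q_0|-E[\log|\XI^{-1}|\mid\bm W]\\
&\geq\bar\sigma+k\log n+\log\frac mn+\sum_{i>k}(\log c_i-\zeta_{n-i+1})\\
&\qquad-E[\log|\bm W\Ga^{-1}|\mid\bm W].
\end{align*}
Here we used \eqref{logdet} and $\log\bar\sigma\geq E[\log\sigma\mid\bm W]$. The
last expression is integrable and does not involve $\bm B$, and $\bm Y$ is a
function of $\bm W$. Since $E\log|\bm W\Ga^{-1}|=\sum_{i\leq k}\zeta_{n-i+1}$, Lemma
\ref{limit} and \eqref{sigma} yield
$$
M_1\geq\sum_{i=1}^p(\log c_i-\zeta_{n-i+1})+\sum_{i\leq k}h(c_i/n)+\log\frac mn .
$$
Subtracting $M$, we have
\begin{equation}
\label{half}
M_1-M\geq\sum_{i\leq k}h(c_i/n)-p(\zeta_n-\log m)-\log\frac{na_1}{mc_1}.
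\end{equation}

We bound the three terms in turn. The function
$h(1+x)/x^2=\int_0^1y(1+xy)^{-1}dy$ is decreasing. So the first term is at least
$$
(m/n)^2\Delta\geq\Delta-4\Delta/n\geq\Delta-p^2/(3m^2),
$$
by \eqref{sizes} and $p\leq n$. The digamma inequality
$\psi(x+1)\leq\log x+1/(2x)$, at $x=m/2$, gives $\zeta_n-\log m\leq1/m$. Finally,
$na_1-mc_1=2(p-1)$, so the last logarithm in \eqref{half} is at most
$2(p-1)/m^2\leq p^2/(2m^2)$. This proves the lower bound in \eqref{twosided}.

\medskip
{\it The upper bound in (i).} If $m<10$, use the constant weights
$\max(\beta_i^*,1)$ and apply $\PI$. By \eqref{constant} and \eqref{projection},
$M_1\leq M+\kappa+\Delta$. This suffices, because $5p\geq m$.

Now let $m\geq10$. By \eqref{projection} it is enough to bound the risk of
$\hTh_b$. The expression \eqref{G} is linear in the weights, and we treat
$\beta_i^*+u\gamma_i$ and $\gamma_1d_i$ separately. The sequence
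$$
\beta_i^*+u\gamma_i=(1-u)\beta_i^*+u\max(\beta_i^*,1)
$$
is nondecreasing. Its first two sums in \eqref{G} are therefore at most $pm+Au$,
where
$$
A=\sum_i(a_i-m)_+=p-1+k(p-k).
$$
Its third sum is $-4\sum_i\gamma_id_i(d_i-\sum_jd_j^2)$. This is nonpositive by
Chebyshev's sum inequality with weights $d_i$, since $\gamma_i$ and $d_i$ are both
nonincreasing. For the weights $\beta_i=d_i$, \eqref{G} equals
$$
\sum_i(c_i-2d_i)d_i+2\sum_j(j-1)d_j+2\sum_id_i(1-d_i)=a_1+4u .
$$
As $\gamma_1a_1=p-1$, we conclude that
\begin{equation}
\label{Gb}
G(b)\leq pm+p-1+(A+4\gamma_1)u .
\end{equation}

For the logarithmic term of \eqref{risk}, put
$$
x_i=(a_i/m-1)_+,\qquad v_i=\frac{a_id_i}{a_1(1+ux_i)}\in[0,1].
$$
Then $a_ib_i/m=(1+ux_i)(1+v_ix_1)$, and by concavity
$$
\log(a_ib_i/m)\geq u\log(1+x_i)+v_i\log(1+x_1).
$$
Chebyshev's sum inequality and $\sum_id_i^2\leq d_1$ give
$$
\sum_i(a_1-a_i)d_i=2\sum_{i\geq2}(i-2)d_i\leq(p-2)(1-d_1)\leq(p-2)u\leq a_1x_1u .
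$$
Hence $\sum_iv_i\geq(1-ux_1)/(1+ux_1)\geq1-2ux_1$, and
\begin{equation}
\label{logb}
\sum_i\log\frac{a_ib_i}m\geq\log(1+x_1)+u\Bigl\{\sum_i\log(1+x_i)-2x_1^2\Bigr\}.
\end{equation}

Substitute \eqref{Gb} and \eqref{logb} into \eqref{risk}. We have
$(pm+p-1)E(t^{-1})=(p+x_1)(1-z)$ and $x_1-\log(1+x_1)=\kappa$. So parts (i), (ii)
and (iv) of Lemma \ref{trace} give
$$
R(\hTh_b,\s)-M\leq\kappa
+\Bigl\{\frac{A+4\gamma_1}{m-2}-\sum_i\log(1+x_i)+2x_1^2\Bigr\}E(u)-p(1-\theta)z .
$$
By part (iii) of the lemma,
$$
(1-\theta)z\geq\frac{m-1}{(m+1)^2}E(u)\geq\Bigl(\frac1m-\frac3{m^2}\Bigr)E(u).
$$
Moreover $A/m-\sum_i\log(1+x_i)=\kappa+\Delta$, and since $m\geq10$,
$$
\frac{A+4\gamma_1}{m-2}-\frac Am=\frac{2A+4m\gamma_1}{m(m-2)}
\leq\frac5{4m^2}\Bigl\{\frac{p^2}2+6(p-1)\Bigr\}.
$$
Finally, $\kappa+2x_1^2\leq5(p-1)^2/(2m^2)$, and
$$
\frac52(p-1)^2+\frac54\Bigl\{\frac{p^2}2+6(p-1)\Bigr\}+3p
=\frac{25}8p^2+\frac{11}2p-5\leq5p^2 .
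$$
Altogether,
$$
R(\hTh_b,\s)\leq M+\kappa+\Bigl(\Delta-\frac pm+\frac{5p^2}{m^2}\Bigr)E(u).
$$
Since $0\leq u\leq1$, the proof of (i) is complete.

\medskip
(ii) The assumption implies $m>10$, and \eqref{sizes} gives
$$
\Delta-\frac pm+\frac{5p^2}{m^2}\leq\frac p{m^2}\Bigl(\frac{p^2}{12}-m+5p\Bigr)\leq0 .
$$
So the assertion follows from (i).

(iii) The assumption implies $p>60$. As $m\geq p-2$, we have $(p-1)/m<5/3$, and
$$
a_1\Bigl(1+\frac{3p}{2m}\Bigr)=m+\frac52p-1+\frac{3p(p-1)}{2m}<m+5p-1<\frac{p^2-1}{12}.
$$
By \eqref{sizes}, $\Delta>p/m+3p^2/(2m^2)\geq p/m+p^2/m^2+\kappa$. Now apply the
lower bound in (i). \eop
\\

The estimated rates in $\hTh^*$ and $\hTh^{**}$ need not be in decreasing order. In
the Wishart case, rearranging the eigenvalue estimates of an orthogonally equivariant
estimator in decreasing order does not increase its entropy risk (Sheena and Takemura
(1992)). The rearrangement preserves the trace and the scale invariance, so the upper
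bounds above are also achieved by ordered rates.

\section{Risk Comparison}
\subsection{Large Dimension}
By Theorem \ref{minimax}, the largest possible reduction of the maximum risk of the
classical estimator is $D$. An estimator achieves the fraction
$$
e(\hTh)=\{\bar R(\hTh^0)-\bar R(\hTh)\}/D
$$
of it. The supremum of this fraction over estimators with unit trace is
$e_1=1-(M_1-M)/D$.

For an integer $1\leq q\leq p/2-1$, the estimator $\hTh^{(q)}$ of Sheena (2011) has
the nondecreasing weights
$$
\beta_i^{(q)}=
\begin{cases}
n/(c_i-2q)&\text{if }i\leq k-q,\\
n/(c_i+2q)&\text{if }i\geq p-k+q+1,\\
1&\text{otherwise.}
\end{cases}
$$

\begin{Cor}
Let $p\to\infty$ with $n\geq p$.\\
(i) We have $\bar R(\hTh^{(1)})-M=O(p/\{n(n-p+1)\})$ and
$e(\hTh^{(1)})=1-O(1/p)$.\\
(ii) If $p/n\to0$ and $n/p^2\to\xi\in[0,\infty]$, then
$e_1\to\min\{1,\ 1/2+6\xi\}$.\\
(iii) If $p/n\to c\in(0,1]$, then
$$
e_1\to\int_{1-c}^1h(x)\,dx\Big/\int_{1-c}^{1+c}h(x)\,dx .
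$$
For $c=1$ the limit is $1/(4-4\log2)\approx0.815$.
\end{Cor}
{\it Proof} \ (i) From the definition, $|n/\beta_i^{(1)}-a_i|\leq2$ and
$n/\beta_i^{(1)}\geq c_i/2$. Hence $y_i=a_i\beta_i^{(1)}/m$ satisfies $y_i\geq1/3$
and $y_i=1+O(1/c_i)$ uniformly. Thus $\sum_iy_i=p+O(\log p)\geq p\theta$ for large
$p$, and Theorem \ref{minimax} (ii) gives $\bar R(\hTh^{(1)})-M=O(\sum_ic_i^{-2})$.
Now
$$
\sum_i\frac1{c_i^2}\leq\sum_i\frac3{c_i(c_i+2)}=\frac{3p}{(n-p+1)(n+p+1)} .
$$
The second assertion follows from \eqref{sizes} and $n/(n-p+1)\leq p$.

(ii), (iii) By \eqref{twosided} and \eqref{sizes},
$$
e_1=1-(\Delta-p/m)_+/D+O(1/p).
$$
If $p/n\to0$, the expansion of $h$ at $1$ gives $D\sim p^3/(6n^2)$ and
$\Delta\sim D/2$, which proves (ii). If $p/n\to c>0$, then $2D/m$ and $2\Delta/m$
are, up to negligible terms, Riemann sums for the integrals of $h$ over $[1-c,1+c]$
and $[1,1+c]$. They converge also for $c=1$, since $h$ is monotone and integrable
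near $0$ and $a_p/m\geq1/m$. As $p/m$ is bounded, (iii) follows. \eop
\\

In particular, suppose that $\sqrt n\ll p\ll n$. Any modification of $\hTh^{(1)}$
that makes the rates sum to one loses asymptotically at least half of its reduction
of the maximum risk. The estimator $\hTh^{**}$ retains asymptotically one half.

\subsection{Dimension Ten}
Table \ref{values} uses the sizes $p=10$ and $n=30,100$ of the simulations in Sheena
(2011). Its entries are evaluated from Theorems \ref{minimax} and \ref{unit}. The
estimator $\hTh^{(1)}$ achieves about 82\% of the possible reduction in both cases,
and $\hTh^*$ achieves all of it. No estimator with unit trace has a maximum risk as
small as that of $\hTh^{(1)}$ at these sizes.

\begin{table}[ht]
\caption{Minimax risk $M$ and excess of the maximum risk over $M$, $p=10$}
\label{values}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$&$M$&$\hTh^0$&$\hTh^{(2)}$&$\hTh^{(1)}$&$\hTh^*$&best unit trace\\ \hline
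30&2.203&0.1952&0.0787&0.0345&0&$\geq0.0427$\\ \hline
100&0.637&0.0167&0.0068&0.0031&0&0.0040\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
For the model \eqref{model} with $n\geq p\geq2$, $n\geq3$ and the loss \eqref{loss},
we have shown the following.
\begin{enumerate}
\item The minimax risk for $\s/\tr\s$ is $M$, whatever the function $f$. It is
attained by the weights \eqref{star}, and the resulting estimator dominates the
classical one for $p\geq6$.
\item The estimators of Sheena (2011) are not minimax. However, $\hTh^{(1)}$ misses
only a fraction $O(1/p)$ of the possible reduction of the maximum risk.
\item Requiring the rates to sum to one raises the minimax risk by
$(\Delta-p/m)_++O(p^2/n^2)$. The increase is exactly $\kappa$ for
$n-2\geq p^2/12+5p$, and exceeds $\kappa$ for $n-2\leq p^2/12-5p$.
\end{enumerate}
We have not determined $M_1$ exactly for $n-2<p^2/12+5p$. The results concern the
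matrix loss \eqref{loss}, and give no bound for losses that compare only the
eigenvalues.

\section{Appendix}
\subsection{Proof of Lemma \ref{trace}}
We may take $\Th=\diag(\tau_1,\ldots,\tau_p)$. For $s\geq0$ put
\begin{gather*}
\varphi(s)=E(e^{-st})=\prod_i(1+2s\tau_i)^{-n/2},\qquad
\varphi_0(s)=(1+2s)^{-n/2},\\
r_i(s)=\frac{\tau_i}{1+2s\tau_i},\qquad g(s)=\varphi(s)\sum_i(1-\tau_i)r_i(s).
\end{gather*}
We have $\varphi'=-n\varphi\sum_ir_i$ and
$(1+2s)\sum_ir_i=1+2s\sum_i(1-\tau_i)r_i$. Therefore
\begin{equation}
\label{ode}
\{(1+2s)\varphi\}'=-m\varphi-2nsg,\qquad
\Bigl(\frac\varphi{\varphi_0}\Bigr)'=-\frac{2nsg}{(1+2s)\varphi_0}.
\end{equation}

(i) Integrate the first equation of \eqref{ode} over $(0,\infty)$. Since
$\int_0^\infty\varphi\,ds=E(t^{-1})$, we obtain
\begin{equation}
\label{z}
z=2n\int_0^\infty sg(s)\,ds\geq0 .
\end{equation}
The upper bound follows from $E(t^{-1})\geq1/E(t)=1/n$.

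(ii) By the formula $\log t=\int_0^\infty(e^{-x}-e^{-xt})x^{-1}dx$, the second
equation of \eqref{ode}, and Tonelli's theorem,
\begin{align*}
E\log t-\zeta_n&=\int_0^\infty\frac{\varphi_0(x)-\varphi(x)}x\,dx\\
&=2n\int_0^\infty sg(s)
\Bigl\{\int_s^\infty\frac{\varphi_0(x)\,dx}{x(1+2s)\varphi_0(s)}\Bigr\}ds .
\end{align*}
The substitution $1+2x=(1+2s)e^{2v}$ turns the inner integral into
$\int_0^\infty e^{-mv}x^{-1}dv$, where $x=se^{2v}+e^v\sinh v\geq e^v(s+v)$. So it is
at most
$$
\omega(s)=\int_0^\infty\frac{e^{-(n-1)v}}{s+v}\,dv ,
$$
a decreasing function of $s$. Put $\nu=n+2$. The function $e^{\nu s}g(s)$ is
nondecreasing, because
$$
-\{\log(\varphi r_i)\}'=n\sum_jr_j+2r_i\leq\nu .
$$
Chebyshev's integral inequality for the probability density $\nu^2se^{-\nu s}$ now
gives
$$
\int_0^\infty sg\omega\,ds\leq
\int_0^\infty sg\,ds\cdot\int_0^\infty\nu^2se^{-\nu s}\omega\,ds .
$$
In the variables $s+v$ and $y=v/(s+v)$, the last factor equals
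$$
\int_0^1\frac{\nu^2(1-y)}{(\nu-3y)^2}\,dy
=\sum_{i=0}^\infty\frac{(3/\nu)^i}{i+2}\leq\frac12+\frac1{\nu-3}=\theta .
$$
Together with \eqref{z}, this proves (ii).

(iii) In terms of the entries of $\sss$,
$t^2u=\sum_{i\neq j}(s_{ii}s_{jj}-s_{ij}^2)$. Multiplying the density of $\sss$ by
$e^{-st}/\varphi(s)$ gives the density of $W_p(n,\diag(r_1,\ldots,r_p))$. Hence
$$
E(t^2ue^{-st})=n(n-1)\varphi\sum_{i\neq j}r_ir_j\leq n(n-1)g(s),
$$
since $\sum_{j\neq i}r_j\leq1-\tau_i$. Multiply by $s$, integrate over $(0,\infty)$,
and use \eqref{z}.

(iv) Apply \eqref{parts} to the function $u/t$ and take the trace. This gives
$$
E(u)=nE(u/t)+2E\sum_i(\bm H'\Th\bm H)_{ii}\,l_i\frac{\partial(u/t)}{\partial l_i}.
$$
The numbers $(\bm H'\Th\bm H)_{ii}$ are positive and sum to one. Also
$$
l_i\frac{\partial(u/t)}{\partial l_i}
=-\frac1t\Bigl\{ud_i+2d_i\Bigl(d_i-\sum_jd_j^2\Bigr)\Bigr\}\geq-\frac{2u}t,
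$$
because $2d_i(d_i-\sum_jd_j^2)\leq2d_i(1-d_i)\leq u$. Thus
$E(u)\geq(n-4)E(u/t)$. \eop

\subsection{Proof of Lemma \ref{limit}}
We combine the Hunt--Stein argument (Kiefer (1957)) with a translation of the prior
towards the boundary. Translation of least favorable sequences is a known device for
restricted parameter spaces; see Marchand and Strawderman (2012).

The group $\mathcal T_j$ is solvable, hence amenable, and so it satisfies Reiter's
condition (Greenleaf (1969)). That is, for every compact subset and every
$\varepsilon>0$, there is a compactly supported probability measure whose right
translates by the elements of that subset are within $\varepsilon$ of it in total
variation.

Fix an integer $K\geq2$. Since the distribution of $\bm U$ is tight, there is a
random element $\bm A$ of $\mathcal T_j$, compactly supported and independent of
$(\Ga,\sss_0)$, such that
\begin{equation}
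\label{tv}
(\bm A\bm U,\XI,\bm Y)\quad\text{and}\quad(\bm A,\XI,\bm Y)
\quad\text{are within $K^{-2}$ in total variation.}
\end{equation}
This remains true when $\bm A$ is replaced by $\diag(\bm I_j,\eta\bm I_{p-j})\bm A$.
Taking $\eta>0$ small, we may also assume that $\|\bar{\bm A}-\bm P\|\leq1/K$ in the
operator norm.

Take the distribution of $\s=\bm A\s_0\bm A'$ as the prior. The observation can be
represented as
$$
\sss=\bm A\sss_0\bm A'=\bm V\diag(\bm Y,\bm I_{p-j})\bm V',\qquad\bm V=\bm A\bm U,
$$
and then $\Th=\bar{\bm V}\XI\bar{\bm V}'/\tr(\bar{\bm V}\XI\bar{\bm V}')$. Given an
estimator $\hTh$, define
$\bm B(\bm V,\bm Y)=\bar{\bm V}^{-1}\hTh(\sss)(\bar{\bm V}^{-1})'$. By the
invariance of \eqref{loss},
$$
L(\hTh,\Th)=L\bigl(\bm B(\bm V,\bm Y),\ \XI/\tr(\bar{\bm V}\XI\bar{\bm V}')\bigr).
$$
Truncate this loss at $K$. By \eqref{tv}, replacing $\bm V$ by $\bm A$ then changes
its expectation by at most $1/K$. Since $\bm A$ is independent of $(\XI,\bm Y)$, we
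obtain
\begin{equation}
\label{truncated}
\bar R(\hTh)\geq E[\rho_K(\bm Y)]-1/K,
\end{equation}
where
$$
\rho_K(\bm Y)=\inf_{\bm B,\bm C}
E\bigl[\min\bigl\{K,\ L\bigl(\bm B,\XI/\tr(\bm C\XI\bm C')\bigr)\bigr\}\mid\bm Y\bigr].
$$
The infimum is over positive definite $\bm B$ and $\|\bm C-\bm P\|\leq1/K$. If
$\tr\hTh\equiv1$, we may add the restriction $\tr(\bm C\bm B\bm C')=1$. With a
regular conditional distribution of $\XI$, the conditional expectation is continuous
in $(\bm B,\bm C)$, so $\rho_K$ is measurable.

Fix $\bm Y$. Choose $(\bm B_K,\bm C_K)$ attaining the infimum within $1/K$, along a
subsequence on which $\rho_K(\bm Y)$ tends to its lower limit. For every $\XI$ we
have $\tr(\bm C_K\XI\bm C_K')\to\tr(\bm P\XI)=1$. If $\bm B_K$ eventually leaves
every compact set of positive definite matrices, the truncated loss tends to infinity
for every $\XI$. Otherwise a further subsequence converges to a positive definite
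$\bm B$, which satisfies $\tr(\bm P\bm B)=1$ in the restricted case, and the
truncated loss tends to $L(\bm B,\XI)$. In both cases Fatou's lemma gives
$$
\liminf_{K\to\infty}\rho_K(\bm Y)\geq\inf_{\bm B}E\{L(\bm B,\XI)\mid\bm Y\},
$$
with the infimum restricted as in the statement. A second application of Fatou's
lemma, in \eqref{truncated}, completes the proof. \eop

\end{document}
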